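\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hilb}{\mathcal{H}}
\newcommand{\Cvxa}{\mathcal{A}}
\newcommand{\Cvxb}{\mathcal{B}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\Engy}{\mathcal{E}_{\mathcal{R}}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\ROT}{\mathcal{R}\mathrm{OT}}
\newcommand{\RQM}{\mathcal{R}\mathrm{QM}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\scal}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\hpi}{\widehat{\pi}}

\title{A Short Analysis of the Dual Method for Matching Problems}
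\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many matching problems minimize a difference of convex functions of a transport plan.
Houry, Genans, Feydy and Vialard recast them as registration problems and showed that, for quadratic objectives, a dual algorithm reaches an almost critical plan after $\widetilde O(L\delta^{-2})$ inexact optimal transport solves.
We give a short proof of this convergence theorem.
Its main part, the analysis of the inner loop, reduces to evaluating the dual objective at one point: the maximizer, shifted backwards by the last step.
This argument involves no gradient and needs smoothness only at the maximizer.
A separate estimate recovers the original explicit bounds in every regime and relaxes the required transport accuracy from $\delta^2/L^2$ to $\delta^2/L$.
We also give a short proof of the registration formulas, in which positivity of the plans replaces the continuity assumptions.
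\end{abstract}

\section{Introduction}

Shapes, graphs and point clouds often have to be compared although they do not lie in a common space.
Matching methods do so by searching for a correspondence that respects the internal geometry of each object.
The best-known example is the Gromov--Wasserstein (GW) problem \citep{memoli2011}, whose objective is a non-convex quadratic function of a transport plan.

Duality reduces such problems to sequences of optimal transport (OT) computations.
It was developed for Euclidean costs by \citet{zhang2024} and \citet{rioux2024}, and for wider concave classes by \citet{sebbouh2024} and \citet{houry2026a}.
For arbitrary costs on finite spaces, \citet{rioux2026} obtained a min-max formula and algorithms for entropic GW.
The work of \citet{houry2026b}, referred to as HGFV below, treats general regularizers and differences of convex (DC) functions.
It introduces a solver with two nested loops, whose convergence is the subject of its Theorems~5 and~6 and its Appendix~E.
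That analysis runs through six lemmas and two propositions, and we know of no other proof.
Most of it concerns the inner loop, where one bounds the error of an inexact gradient, derives a recursion on function values, and converts it back into a bound on the stopping test.

General results on first-order methods come close to this inner loop.
In the inexact oracle framework of \citet{devolder2013}, an approximate OT solve gives an oracle with constant $2L$, and hence a step $1/(2L)$, whereas the solver takes the step $1/L$.
For exact gradients, \citet{guille2021} proved linear convergence on strongly convex functions that only satisfy a quadratic bound at the optimum.
\citet{goujaud2022} analyzed subgradient steps of size $1/L$ under the same bound.
Their key inequality compares the objective with its value at a shifted optimum, a device that goes back to the usual proof of co-coercivity \citep[Theorem~2.1.5]{nesterov2004}.
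We borrow this device.

\paragraph{Contribution.}
Our main result is a short proof of the convergence theorem of HGFV, under a weaker hypothesis (Theorem~\ref{thm:main}).
We apply the shifted-optimum comparison directly to the inexact OT solution.
This yields a contraction of the iterates in a single step, and the stopping test follows because it measures the distance between two consecutive iterates.
The gradient formula, the gradient error bound, the Polyak--\L{}ojasiewicz inequality and the recursion on function values all drop out.
The outer loop is handled by the usual telescoping argument of DC programming \citep{pham1997,gratton2026}, as in HGFV, and we only compress it.
We also reprove the duality formulas that motivate the solver, Theorems~1 and~2 of HGFV, with fewer assumptions (Theorem~\ref{thm:duality}).
The two proofs are independent, and neither uses a result of HGFV.
We do not revisit their kernel factorizations, accelerated variant or Sinkhorn estimates.

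\paragraph{Notations.}
The spaces $\X$ and $\Y$ are compact and metric.
We write $\C$ for the continuous functions on $\X\times\Y$ with the uniform norm, $\M$ for the finite signed measures with the weak-* topology, and $\M_+$ for the positive measures, or \emph{plans}.
Convex conjugates refer to the pairing $\int c\diff\pi$, and lsc means lower semi-continuous.
A continuous map $A$ from $\X\times\Y$ to a Hilbert space $\Hilb_A$ acts on measures by $A[\pi]=\int A\diff\pi$.
Hilbert--Schmidt operators on $\ell^2$ form the space $\HS$, and $\log_+x:=\log\max\{1,x\}$.
The regularizer $\Reg:\M\to\mathbb R\cup\{+\infty\}$ equals $+\infty$ outside $\M_+$ and carries all dependence on the measures $\alpha,\beta$ being matched.
The associated transport value is
\[
\ROT(c):=\inf_{\pi}\Bigl\{\int c\diff\pi+\Reg(\pi)\Bigr\}=-\Reg^*(-c).
\]

\section{From Matching to Registration by Positivity}
\label{sec:duality}

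Let $\Cvxa$ and $\Cvxb$ be proper lsc convex functions on $\M$, let $\Reg$ be convex, and assume that all three are finite at some plan.
With $\bR:=\Cvxa+\Reg$ and the convention $\infty-\infty=+\infty$, the matching problem is
\[
\mathrm M(\alpha,\beta):=\inf_\pi\,\{\bR(\pi)-\Cvxb(\pi)\}.
\]
To describe it as a registration, choose sequences $(f_m)_{m\ge1}$ and $(g_n)_{n\ge1}$ that are dense in the unit balls of $\C(\X)$ and $\C(\Y)$.
They define continuous embeddings into $\ell^2$, and a cost for each $\Gamma\in\HS$:
\[
\Phi(x):=\bigl(2^{-m}f_m(x)\bigr)_m,\qquad
\Psi(y):=\bigl(2^{-n}g_n(y)\bigr)_n,\qquad
c_\Gamma(x,y):=\scal{\Phi(x),\Gamma\Psi(y)}.
\]

\begin{theorem}[Dual formulas]
\label{thm:duality}
\textbf{(i)} We have
\begin{equation}
\label{eq:reg}
\mathrm M(\alpha,\beta)=\inf_{b\in\C}\Bigl\{\Cvxb^*(b)+\inf_\pi\Bigl[\bR(\pi)-\int b\diff\pi\Bigr]\Bigr\}.
\end{equation}
The inner infimum is attained if $\Reg$ is lsc and one of $\Cvxa^*,\Reg^*$ is finite everywhere.

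\textbf{(ii)} If $\Reg$ is lsc and $\ROT$ is finite on $\C$, then
\begin{equation}
\label{eq:minmax}
\mathrm M(\alpha,\beta)=\inf_{b\in\C}\Bigl\{\Cvxb^*(b)+\sup_{a\in\C}\bigl[\ROT(a-b)-\Cvxa^*(a)\bigr]\Bigr\}.
\end{equation}

\textbf{(iii)} If each of $\Cvxa^*,\Cvxb^*$ is continuous or nondecreasing, then (i) and (ii) remain true with $b=c_\Gamma$ and $a=c_\Xi$, where $\Gamma,\Xi$ range over $\HS$.
\end{theorem}

This contains Theorems~1 and~2 of HGFV.
Their hypothesis~(7) writes $\ROT(c)$ both as a minimum over plans, so that it is finite, and as a supremum over dual potentials.
Substituting these two expressions in \eqref{eq:minmax} gives their two min-max formulas.
Part~(iii) gives the registration forms, with the convex penalties $\Cvxb^*(c_\Gamma)$ and $\Cvxa^*(c_\Xi)$ and the effective cost
\[
(c_\Xi-c_\Gamma)(x,y)=-\bigl\langle\,\Phi(x)\oplus\Phi(x),\ (-\Xi\Psi(y))\oplus\Gamma\Psi(y)\,\bigr\rangle .
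\]
The spaces need not be Euclidean, and no continuity is needed.
Indeed, setting $\Cvxa=\Cvxb=+\infty$ outside $\M_+$ leaves the problem unchanged and makes both conjugates nondecreasing.

The proof, in Appendix~\ref{app:duality}, is classical convex analysis in the spirit of \citet{toland1978}.
For balanced transport, the convex and concave halves of \eqref{eq:minmax} appear in \citet{paty2020}, who also exploit monotone conjugates.

\section{A Single Identity for Quadratic Matching}
\label{sec:identity}

From now on, the objective is quadratic:
\[
\Engy(\pi):=\tfrac12\norm{A[\pi]}^2-\tfrac12\norm{B[\pi]}^2+\Reg(\pi).
\]
We only assume that $\RQM:=\inf_\pi\Engy(\pi)$ is finite.
For $\Gamma\in\Hilb_B$ and $\Xi\in\Hilb_A$, let $c_{\Gamma,\Xi}:=\scal{\Xi,A(\cdot)}-\scal{\Gamma,B(\cdot)}$.
Expanding the squares gives
\begin{equation}
\label{eq:identity}
\begin{aligned}
\Lag(\Gamma,\Xi,\pi)&:=\int c_{\Gamma,\Xi}\diff\pi+\Reg(\pi)+\tfrac12\norm\Gamma^2-\tfrac12\norm\Xi^2\\
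&\phantom{:}=\Engy(\pi)+\tfrac12\norm{B[\pi]-\Gamma}^2-\tfrac12\norm{A[\pi]-\Xi}^2 .
\end{aligned}
\end{equation}
The two square completions are used separately in HGFV.
The outer and inner loops are governed respectively by
\[
\Lambda(\Gamma):=\inf_\pi\bigl\{\Engy(\pi)+\tfrac12\norm{B[\pi]-\Gamma}^2\bigr\}\ge\RQM,
\qquad
h_\Gamma(\Xi):=\ROT(c_{\Gamma,\Xi})-\tfrac12\norm\Xi^2 .
\]
The map $\Xi\mapsto\ROT(c_{\Gamma,\Xi})$ is an infimum of continuous affine functions.
So whenever $h_\Gamma$ is finite, it is upper semi-continuous and $1$-strongly concave.
Like any such function on a Hilbert space \citep{bauschke2017}, it has a unique maximizer $\Xi^\star_\Gamma$, and
\begin{equation}
\label{eq:growth}
h_\Gamma(\Xi)\le h_\Gamma(\Xi^\star_\Gamma)-\tfrac12\norm{\Xi-\Xi^\star_\Gamma}^2
\qquad\text{for all }\Xi\in\Hilb_A .
\end{equation}

A plan $\hpi$ is \emph{$\zeta$-accurate} for a cost $c$ if $\int c\diff\hpi+\Reg(\hpi)\le\ROT(c)+\zeta$.
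For $c=c_{\Gamma,\Xi}$, this means that $\hpi$ minimizes $\Lag(\Gamma,\Xi,\cdot)$ up to $\zeta$.
Put $r:=A[\hpi]-\Xi$.
Testing the infimum that defines $h_\Gamma(\Xi+z)$ at $\hpi$ gives
\begin{equation}
\label{eq:oracle}
h_\Gamma(\Xi+z)\le h_\Gamma(\Xi)+\scal{r,z}-\tfrac12\norm z^2+\zeta
\qquad\text{for all }z\in\Hilb_A .
\end{equation}

\section{Convergence of the $\RQM$ Solver}
\label{sec:convergence}

Algorithm~\ref{alg} is the solver of HGFV, with $\zeta$ standing for their accuracy $\delta_{\ROT}$.
At outer iteration $t$, we denote by $\Xi_{t,0}$ the starting value of $\Xi$ and by $K_t$ the number of $\Xi$-updates.
This iteration therefore makes $K_t+1$ transport solves.

\begin{algorithm}[ht]
\caption{The solver of \citet{houry2026b}}
\label{alg}
\KwIn{$\Gamma_0$, $\Xi$; tolerance $\delta>0$; accuracy $\zeta\ge0$; step $\tau$.}
\For{$t=0,1,\dots$}{
  \For{$k=0,1,\dots$}{
    $\hpi\gets$ a $\zeta$-accurate plan for $c_{\Gamma_t,\Xi}$\;
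    \lIf{$\tfrac12\norm{A[\hpi]-\Xi}^2+\zeta\le\delta^2/4$}{\textbf{break}}
    $\Xi\gets\Xi+\tau(A[\hpi]-\Xi)$\;
  }
  $\Gamma_{t+1}\gets B[\hpi]$\;
  \lIf{$\norm{\Gamma_{t+1}-\Gamma_t}\le\delta$}{\KwRet{$\hpi$}}
}
\end{algorithm}

\paragraph{Smoothness at one point.}
Let $L\ge1$ and let $h_\Gamma$ be finite.
HGFV assume that $h_\Gamma$ is $L$-smooth, meaning that its gradient is $L$-Lipschitz, in one of two forms.
The \emph{global} form asks this on all of $\Hilb_A$.
In the \emph{local} form, $\Xi^\star_\Gamma$ and the inner iterates have norm at most some $R$, and smoothness holds on the centered ball of radius $3R+1$.
We call either form $(\mathrm H_L)$.
Our proof needs only
\begin{equation}
\label{eq:Q}
h_\Gamma(\Xi^\star_\Gamma+z)\ge h_\Gamma(\Xi^\star_\Gamma)-\tfrac L2\norm z^2,
\tag{$\mathrm Q_L$}
\end{equation}
either for all $z$, or for $\norm z\le2R$ when the inner iterates have norm at most $R$.
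Both forms of $(\mathrm H_L)$ imply \eqref{eq:Q}, since the gradient vanishes at $\Xi^\star_\Gamma$.

\begin{theorem}[Convergence of Algorithm~\ref{alg}]
\label{thm:main}
Let $T:=\max\bigl\{1,\lceil4(\Lambda(\Gamma_0)-\RQM)/\delta^2\rceil\bigr\}$.

\textbf{(i)} If the inner loops terminate, the algorithm stops within $T$ outer iterations.
Its output $\hpi$ satisfies, for every plan $\pi$,
\begin{equation}
\label{eq:critical}
\Engy(\hpi)\le\Engy(\pi)+\tfrac12\norm{B[\pi-\hpi]}^2+\delta\norm{B[\pi-\hpi]}+\delta^2/4 .
\end{equation}

\textbf{(ii)} Suppose that \eqref{eq:Q} holds at each $\Gamma_t$, that $\tau=1/L$ and that $\zeta\le\delta^2/(16L^2+8)$.
Then every inner loop terminates, and
\[
K_t\le\Bigl\lceil L\log_+\frac{4LD_t}{\delta}\Bigr\rceil,
\qquad D_t:=\norm{\Xi_{t,0}-\Xi^\star_{\Gamma_t}} .
\]
The run thus makes at most $T\,(1+\max_tK_t)=\widetilde O(L\delta^{-2})$ transport solves.
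\end{theorem}

This contains Theorems~5 and~6 of HGFV.
As in their statement, $\widetilde O$ hides the initial outer gap and a logarithm that involves the inner starting points.
The proof is in Appendices~\ref{app:outer} and~\ref{app:inner}.
Part~(i) is read off from \eqref{eq:identity}.
For part~(ii), let $d$ be the step just taken.
We bound $h_\Gamma(\Xi^\star_\Gamma-d)$ from below by \eqref{eq:Q} and from above by \eqref{eq:oracle}, and the contraction of the iterates is what remains.

Hypothesis \eqref{eq:Q} is strictly weaker than global smoothness.
For example, $h(\Xi)=-\Xi^2/2-\max\{0,\Xi-1\}$ on $\mathbb R$ is not differentiable, yet it satisfies \eqref{eq:Q} with $L=3/2$.

\paragraph{Explicit constants and coarser solves.}
Corollary~1 of HGFV bounds $K_t$ in terms of the initial inner gap
$\Delta_t:=h_{\Gamma_t}(\Xi^\star_{\Gamma_t})-h_{\Gamma_t}(\Xi_{t,0})$.
By \eqref{eq:growth}, the bound of Theorem~\ref{thm:main} is at least as good as theirs whenever $\Delta_t\ge\delta^2/8$.
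The next statement includes the remaining case, where the inner loop starts with a gap below its own tolerance.
It also shows that less accurate solves suffice.
It is not used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}
\label{prop:refine}
Assume $(\mathrm H_L)$ at $\Gamma_t$, and let $\tau=1/L$.
\begin{enumerate}
\item[\rm(i)] If $\zeta\le\delta^2/(16L^2+16L+8)$, then $K_t\le\lceil L\log_+(16L\Delta_t/\delta^2)\rceil$.
\item[\rm(ii)] If $\zeta\le\delta^2/(32L)$, then $K_t\le\lceil4L\log_+(16L\Delta_t/\delta^2)\rceil$.
\end{enumerate}
\end{proposition}

Part~(i) has exactly the accuracy and the iteration count of HGFV.
Part~(ii) gains a factor of order $L$ in the accuracy, at the price of a factor $4$ in the count.

\section{Conclusion}

The complexity of the dual matching solver follows from one algebraic identity and one evaluation of the dual objective.
The argument uses a quadratic bound at the maximizer and no other regularity.
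Verifying this bound is therefore enough to extend the guarantee to a new regularizer, even when the transport value is not differentiable in the cost.

\subsection*{AI use statement}
This article, including its proofs, was written by an AI model. It has not been refereed or formally verified.

\subsection*{Reproducibility statement}
The results are theoretical. Appendices~\ref{app:duality} and~\ref{app:convergence} contain complete proofs, which rely only on the textbook facts stated in the article.

\begin{thebibliography}{99}

\bibitem[Bauschke and Combettes(2017)]{bauschke2017}
H.~H. Bauschke and P.~L. Combettes.
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Second edition, Springer, 2017.

\bibitem[Devolder et~al.(2013)]{devolder2013}
O.~Devolder, F.~Glineur, and Yu.~Nesterov.
First-order methods with inexact oracle: the strongly convex case. CORE Discussion Paper 2013/16, 2013.

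\bibitem[Ekeland and Temam(1976)]{ekeland1976}
I.~Ekeland and R.~Temam.
\emph{Convex Analysis and Variational Problems}. North-Holland, 1976.

\bibitem[Goujaud et~al.(2022)]{goujaud2022}
B.~Goujaud, A.~Taylor, and A.~Dieuleveut.
Optimal first-order methods for convex functions with a quadratic upper bound. arXiv:2205.15033, 2022.

\bibitem[Gratton and Toint(2026)]{gratton2026}
S.~Gratton and Ph.~L. Toint.
Iteration complexity of the Difference-of-Convex Algorithm for unconstrained optimization: a simple proof. arXiv:2601.15970, 2026.

\bibitem[Guille-Escuret et~al.(2021)]{guille2021}
C.~Guille-Escuret, B.~Goujaud, M.~Girotti, and I.~Mitliagkas.
A study of condition numbers for first-order optimization. In \emph{AISTATS}, 2021. arXiv:2012.05782.

\bibitem[Houry et~al.(2026a)]{houry2026a}
G.~Houry, J.~Feydy, and F.-X. Vialard.
Gromov-Wasserstein at scale, beyond squared norms. arXiv:2602.06658, 2026a.

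\bibitem[Houry et~al.(2026b)]{houry2026b}
G.~Houry, F.~Genans, J.~Feydy, and F.-X. Vialard.
A unified dual method for matching problems. arXiv:2609.39339, 2026b.

\bibitem[M\'emoli(2011)]{memoli2011}
F.~M\'emoli.
Gromov--Wasserstein distances and the metric approach to object matching. \emph{Foundations of Computational Mathematics}, 11:417--487, 2011.

\bibitem[Nesterov(2004)]{nesterov2004}
Yu.~Nesterov.
\emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[Paty and Cuturi(2020)]{paty2020}
F.-P. Paty and M.~Cuturi.
Regularized optimal transport is ground cost adversarial. In \emph{ICML}, 2020. arXiv:2002.03967.

\bibitem[Pham Dinh and Le Thi(1997)]{pham1997}
T.~Pham Dinh and H.~A. Le Thi.
Convex analysis approach to d.c.\ programming: theory, algorithms and applications. \emph{Acta Mathematica Vietnamica}, 22:289--355, 1997.

\bibitem[Rioux et~al.(2024)]{rioux2024}
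G.~Rioux, Z.~Goldfeld, and K.~Kato.
Entropic Gromov-Wasserstein distances: stability and algorithms. \emph{Journal of Machine Learning Research}, 25, 2024.

\bibitem[Rioux et~al.(2026)]{rioux2026}
G.~Rioux, J.~Marks, R.~Passeggeri, and Z.~Goldfeld.
Discrete Gromov-Wasserstein duality: algorithms and isomorphism testing. arXiv:2609.03094, 2026.

\bibitem[Sebbouh et~al.(2024)]{sebbouh2024}
O.~Sebbouh, M.~Cuturi, and G.~Peyr\'e.
Structured transforms across spaces with cost-regularized optimal transport. In \emph{AISTATS}, 2024. arXiv:2311.05788.

\bibitem[Toland(1978)]{toland1978}
J.~F. Toland.
Duality in nonconvex optimization. \emph{Journal of Mathematical Analysis and Applications}, 66:399--415, 1978.

\bibitem[Zhang et~al.(2024)]{zhang2024}
Z.~Zhang, Z.~Goldfeld, Y.~Mroueh, and B.~K. Sriperumbudur.
Gromov--Wasserstein distances: entropic regularization, duality and sample complexity. \emph{Annals of Statistics}, 52, 2024.

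\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:duality}}
\label{app:duality}

We use two facts from \citet[Chapter~I]{ekeland1976}.
A proper lsc convex function on $\M$ or on $\C$ equals its biconjugate; in particular, its conjugate is finite somewhere.
A real-valued convex function on $\C$ that is bounded above on balls is continuous.

\begin{proof}[Proof of Theorem~\ref{thm:duality}]
\emph{(i)} Substitute $-\Cvxb(\pi)=\inf_b\{\Cvxb^*(b)-\int b\diff\pi\}$ and exchange the two infima.
This proves \eqref{eq:reg}.
Under the extra hypotheses $\bR^*$ is finite, because $\bR^*(c)\le\Cvxa^*(a)+\Reg^*(c-a)$ for all $a$.
Then
\[
\bR(\pi)-\int b\diff\pi\ge\pi(\X\times\Y)-\bR^*(b+1).
\]
The left side is lsc and its sublevel sets are bounded in $\M_+$.
It attains its minimum by the Banach--Alaoglu theorem.

\emph{(ii)} Since plans are positive, $\Reg^*(c)\le\Reg^*(\norm c_\infty)<\infty$, and this bound is nondecreasing in $\norm c_\infty$.
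Hence $\Reg^*$ is bounded above on balls, and so is the convex function
\[
v(b):=\inf_{a\in\C}\{\Cvxa^*(a)+\Reg^*(b-a)\}\ \ge\ \bR^*(b)>-\infty .
\]
Both functions are therefore continuous.
Writing $b=a+c$ separates the supremum that defines $v^*$, so $v^*=\Cvxa^{**}+\Reg^{**}=\bR$.
Thus $v=v^{**}=\bR^*$.
After a change of sign, this says that the inner infimum in \eqref{eq:reg} equals the inner supremum in \eqref{eq:minmax}, for every $b$.

\emph{(iii)} The costs $c_\Gamma$ form a linear space that contains every product $f_m(x)g_n(y)$.
Its closure contains every product $f(x)g(y)$, so it equals $\C$ by the Stone--Weierstrass theorem.
Given $c\in\C$, approximate $c-1/j$ within $1/j$ to obtain costs $c_j$ in this space with $c-2/j\le c_j\le c$.
Continuity and monotonicity each imply
\[
\limsup_j\Cvxa^*(c_j)\le\Cvxa^*(c)
\qquad\text{and}\qquad
\limsup_j\Cvxb^*(c_j)\le\Cvxb^*(c).
\]
Since $\int c_j\diff\pi\to\int c\diff\pi$, the formula for $-\Cvxb(\pi)$ in (i) holds with $b$ restricted to this space, and so does \eqref{eq:reg}.
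In the setting of (ii), $\ROT$ is continuous, so restricting $a$ does not change the inner supremum in \eqref{eq:minmax}.
\end{proof}

\section{Convergence of the dual algorithm}
\label{app:convergence}

Throughout, $\eta:=\delta^2/4$.

\subsection{The outer loop: proof of Theorem~\ref{thm:main}(i)}
\label{app:outer}

Let $(\Xi,\hpi)$ be the pair accepted at iteration $t$, and put $s:=\norm{\Gamma_{t+1}-\Gamma_t}$.
Accuracy means that $\Lag(\Gamma_t,\Xi,\hpi)\le\Lag(\Gamma_t,\Xi,\pi)+\zeta$ for every plan $\pi$.
Expand both sides with \eqref{eq:identity} and drop the term $-\tfrac12\norm{A[\pi]-\Xi}^2$.
The inner test $\tfrac12\norm{A[\hpi]-\Xi}^2+\zeta\le\eta$ then gives
\begin{equation}
\label{eq:outer}
\Engy(\hpi)+\tfrac12s^2\le\Engy(\pi)+\tfrac12\norm{B[\pi]-\Gamma_t}^2+\eta .
\end{equation}
Taking the infimum over $\pi$, and recalling that $\Gamma_{t+1}=B[\hpi]$, we get
\[
\Lambda(\Gamma_{t+1})\le\Engy(\hpi)\le\Lambda(\Gamma_t)-\tfrac12s^2+\eta .
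\]
An iteration that does not stop has $\tfrac12s^2>2\eta$, so it lowers $\Lambda$ by more than $\eta$.
Since $\Lambda\ge\RQM$, this cannot happen $T$ times.
At the last iteration $s\le\delta$, and inserting $\norm{B[\pi]-\Gamma_t}\le\norm{B[\pi-\hpi]}+s$ in \eqref{eq:outer} gives \eqref{eq:critical}. \qed

\subsection{The inner loop: proof of Theorem~\ref{thm:main}(ii)}
\label{app:inner}

Fix $t$, drop it from the notation, and write $h:=h_{\Gamma_t}$.
Let $\Xi_k$ be the inner iterates and $u_k:=\Xi_k-\Xi^\star$.
Suppose that the test fails at index $k$, and let $d:=\Xi_{k+1}-\Xi_k=u_{k+1}-u_k$.
The residual in \eqref{eq:oracle} is then $r=Ld$.
In the local form, $\norm d\le2R$, so \eqref{eq:Q} applies to $z=-d$ in both forms.

Evaluate $h$ at the point $\Xi^\star-d=\Xi_k-u_{k+1}$.
By \eqref{eq:Q}, \eqref{eq:oracle} and \eqref{eq:growth}, in this order,
\begin{align*}
h(\Xi^\star)-\tfrac L2\norm d^2
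\le h(\Xi^\star-d)
&\le h(\Xi_k)-L\scal{d,u_{k+1}}-\tfrac12\norm{u_{k+1}}^2+\zeta\\
&\le h(\Xi^\star)-\tfrac12\norm{u_k}^2-L\scal{d,u_{k+1}}-\tfrac12\norm{u_{k+1}}^2+\zeta .
\end{align*}
As $2\scal{d,u_{k+1}}-\norm d^2=\norm{u_{k+1}}^2-\norm{u_k}^2$, this reads
\[
(L+1)\bigl(\norm{u_{k+1}}^2-\zeta\bigr)\le(L-1)\bigl(\norm{u_k}^2-\zeta\bigr).
\]
Since $0\le\frac{L-1}{L+1}\le e^{-2/L}$, induction gives $\norm{u_j}^2\le e^{-2j/L}D^2+\zeta$ for $j\le k+1$.
The failure of the test now implies
\[
\eta<\tfrac{L^2}2\norm{u_{k+1}-u_k}^2+\zeta
\le L^2\bigl(\norm{u_k}^2+\norm{u_{k+1}}^2\bigr)+\zeta
\le2L^2D^2e^{-2k/L}+(2L^2+1)\zeta .
\]
The last term is at most $\eta/2$, and therefore $k<L\log(4LD/\delta)$.
This bounds $K_t$, and part~(i) bounds the number of inner loops. \qed

\subsection{Explicit constants: proof of Proposition~\ref{prop:refine}}

Keep the notation above.
Suppose that the test fails at index $k$, so that $C_k:=\tfrac{L^2}2\norm d^2+\zeta>\eta$.
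Apply $L$-smoothness at $\Xi_k$ with the increments $d$ and $-d/2$; in the local form, both endpoints have norm at most $2R$.
The gradient terms cancel in the combination
\[
h(\Xi_k+d)+2h(\Xi_k-d/2)\ge3h(\Xi_k)-\tfrac{3L}4\norm d^2 .
\]
By \eqref{eq:oracle}, $2h(\Xi_k-d/2)\le2h(\Xi_k)-(L+\tfrac14)\norm d^2+2\zeta$.
Subtracting, we obtain
\begin{equation}
\label{eq:gain}
h(\Xi_{k+1})-h(\Xi_k)\ge\tfrac{L+1}4\norm d^2-2\zeta
=\frac{(L+1)C_k-(4L^2+L+1)\zeta}{2L^2}.
\end{equation}

\emph{(i)} Let $x:=16L\Delta/\delta^2$.
Theorem~\ref{thm:main}(ii) applies, so $K$ is finite.
If $\Delta\ge\delta^2/8$, then \eqref{eq:growth} gives $4LD/\delta\le4L\sqrt{2\Delta}/\delta\le x$, and the claim follows.
Otherwise $x<2L$, and we may assume $K\ge1$.
Since $(4L^2+L+1)\zeta\le\eta$, each gain \eqref{eq:gain} exceeds $\eta/(2L)$.
The gains sum to at most $\Delta$, so $2K<x<2L$.
Hence $L\log x>K\log(2K)>K-1$, which means that $K\le\lceil L\log x\rceil$.

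\emph{(ii)} Here $(4L^2+L+1)\zeta\le(L/2+1)\eta$, so the gain \eqref{eq:gain} exceeds $C_k/(4L)$.
Maximizing \eqref{eq:oracle} over $z$ gives $C_k\ge h(\Xi^\star)-h(\Xi_k)$.
Each update thus multiplies the gap by at most $1-1/(4L)$.
A gain cannot exceed the current gap, so a failed test at index $k$ forces
\[
\frac\eta{4L}<h(\Xi^\star)-h(\Xi_k)\le e^{-k/(4L)}\Delta .
\]
That is, $k<4L\log(16L\Delta/\delta^2)$. \qed

\end{document}
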